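# Loss of Structural Resolution without Aliasing under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolution-Aware Experimental Design (RAED) scores an experiment by the smallest expected set of structural families that can be reported under false-exclusion control. Its known obstruction is aliasing: different families give equal or nearly equal responses at different nuisance states. We show that resolution can be lost entirely when those responses are nearly orthogonal, and we find the signal level at which this stops, up to a subpolynomial factor.

The model has $d$ sensors with independent standard Gaussian noise. Responses have squared norm $sd$, and responses of different families have correlation at most $\kappa$. For small $\kappa$, $d\ge\kappa^{-5}$ and every $s$ up to $\kappa^{1+o(1)}$, we construct experiments whose RAED value is exponentially close to that of ignoring the data. Conversely, if $s>\kappa/(1-\kappa)$, one family can be reported with error exponentially small in $d$, whatever the nuisance sets and the number of families. Without nuisance, $s$ of order $\kappa^2\log(1/\kappa)$ suffices as $d\to\infty$, so no construction based on packings can reach our lower bound. When response norms are unrestricted, cross-family distance $\sqrt{2d}+\sqrt{8\log(1/\alpha)}$ guarantees error at most $\alpha$, while distance $\sqrt{1.12\,d}$ permits complete loss of resolution as $d\to\infty$.

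## 1 Introduction

An experiment that compares structural explanations must often work without knowledge of the nuisance state. Fotias [1] proposed to judge such an experiment by the expected number of explanations that survive a valid exclusion rule. That paper shows that an informative experiment can have poor resolution, because two families may produce the same response at different nuisance states. It also extends the mechanism to near-aliases, whose observation laws are close in total variation.

This suggests a simple check on a proposed experiment: compute the noise-free responses and verify that different families stay far apart. We ask what this check guarantees, and how far the failure found in [1] extends beyond aliasing. We work with additive Gaussian noise, the observation model of all four benchmarks in [1].

Table 1 shows why distance can mislead. Nine sensors are indexed by $(u,w)\in\mathbb Z_3^2$. Family $M$ at nuisance state $\theta$ activates the sensors on the line $w=Mu+\theta$.

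| $\theta\backslash M$ | 0 | 1 | 2 |
|---|---|---|---|
| 0 | 000 | 012 | 021 |
| 1 | 111 | 120 | 102 |
| 2 | 222 | 201 | 210 |

**Table 1. Separated families with the same average response.** Each entry lists the active $w$ for $u=0,1,2$. Entries in different columns agree in exactly one position. Every column activates each sensor exactly once.

These families have no aliases, yet their mean responses coincide. Our construction replaces the lines by polynomials and nests the pattern in a tree. The polynomials hide the family from all low-order moments. The tree supplies enough nuisance randomness to hide it from the higher moments too.

There are three contributions.

1. **Complete loss of resolution with nearly orthogonal responses.** Let $\kappa$ be small and $\ell=\log(1/\kappa)$. In dimension $d\ge\kappa^{-5}$, resolution can vanish at cross-family correlation $\kappa$ and per-sensor signal level $\kappa\exp(-C\sqrt{\ell\log\ell})$. At this level the near-alias bound of [1] returns the trivial value one, unless $\alpha$ is exponentially small. The cyclic frontier of [1] is also reproduced, as $d\to\infty$, without near-aliases.

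2. **A converse with the same exponent.** Signal level above $\kappa/(1-\kappa)$ gives singleton resolution for large $d$, uniformly over nuisance sets and numbers of families. The critical level is therefore $\kappa^{1+o(1)}$ as $\kappa\to0$, compared with $O(\kappa^2\log(1/\kappa))$ without nuisance.

3. **Separation bounds for unrestricted responses.** As $d\to\infty$, the squared cross-family distance needed to guarantee resolution lies between $1.12\,d$ and $(2+o(1))d$. We do not determine the exact constant.

Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 state the constructions and the converse. The appendices contain the full proofs.

## 2 Related Work

**Resolution and aliasing.** The RAED objective, the cyclic example and the near-alias bound are due to Fotias [1]. The objective extends least-ambiguous set-valued classification [2]. We use the cyclic frontier and the approximate-garbling theorem of [1] in Corollary 4.3.

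**Separation of composite hypotheses.** Blanchard, Carpentier and Gutzeit [3] test a convex set against the points at distance $\Delta$ from it. Their general upper bound is $\Delta=(2+o(1))\sqrt d$, by confidence balls. For the orthant they prove a lower bound of order $\sqrt d/(\log d)^{3/2}$. Theorem 5.1 lowers the constant $2$ to $\sqrt2$, for arbitrary sets and any number of them. Our lower bounds use the classical second-moment and moment-matching methods [4, 5].

**Packings and decoding.** The usual way to make separated points hard to distinguish is to take a packing whose rate exceeds channel capacity. Random spherical codes [6] have rate $-\frac12\log(1-\kappa^2)$, which exceeds the capacity $\frac12\log(1+s)$ when $s<\kappa^2/(1-\kappa^2)$. The Kabatiansky–Levenshtein bound [7] shows that no packing gains more than a logarithmic factor for small $\kappa$. Our families cluster internally and so escape this barrier.

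Our converse is a Gaussian analogue of decoding up to the Johnson radius [8]. It uses posterior sampling, as do Alrabiah and Guruswami [9]. Those works assume that all pairs of codewords are separated, and our examples do not address the decoding question posed in [9]. The differentiation in the noise level follows the approach behind de Bruijn's identity and the I-MMSE formula [10].

**Ingredients of the construction.** Hiding a coefficient behind a random polynomial is the idea of Shamir's secret sharing [11]. The nesting is modelled on certificates of alternating AND–OR trees and on the iterated $\ell_1$/$\ell_\infty$ sums of Figiel, Lindenstrauss and Milman [12]. The final random-coding step is soft covering [13, 14]. We know of no earlier result showing that the Johnson-type signal level has the right exponent when only cross-family pairs are separated.

## 3 RAED under Gaussian Noise

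### 3.1 Rules, validity, and resolution

There are $K\ge2$ families. Family $k$ at nuisance state $\theta\in\Theta_k$ produces

$$Y=x_{k,\theta}+\xi,\qquad \xi\sim N(0,I_d),$$

with law $P_{k,\theta}$. We call $x_{k,\theta}$ the response.

Following [1], a rule is a vector of inclusion probabilities $g_k(y)\in[0,1]$ with $\sum_kg_k(y)\ge1$. It is a singleton rule if the sum is always one. Its false-exclusion loss is $L_k(\theta)=1-\mathbb E_{k,\theta}\,g_k(Y)$. The rule is valid at $(\alpha,\delta)$ if $\rho_\delta(L_k)\le\alpha$ for every $k$, where

$$\rho_0(L_k)=\sup_\theta L_k(\theta),\qquad \rho_\delta(L_k)=\inf_\eta\Big\{\eta+\frac1\delta\int(L_k-\eta)_+\,d\mu_k\Big\}\quad(0<\delta\le1).$$

Here $\mu_k$ is the validity law of the nuisance. Every $\rho_\delta$ lies between the $\mu_k$-mean and the supremum.

Given family weights $\pi_k$ and efficiency laws $\nu_k$, put $Q=\sum_k\pi_k\int P_{k,\theta}\,d\nu_k$. The RAED value is

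$$V^\star(\alpha,\delta)=\inf_{g\text{ valid}}\ \mathbb E_Q\sum_kg_k(Y).$$

We take $0<\alpha<1-1/K$. The rule $g_k\equiv1-\alpha$ ignores the data and is valid, so $1\le V^\star\le K(1-\alpha)$.

### 3.2 Separation, signal level, and correlation

An experiment has *separation* $\Delta$ if responses of different families are at distance at least $\Delta$. It is an *$(s,\kappa)$-experiment* if

$$|x_{k,\theta}|^2=sd\quad\text{for all }k,\theta,\qquad \langle x_{k,\theta},x_{l,\theta'}\rangle\le\kappa sd\quad\text{whenever }k\ne l.$$

It then has separation $\Delta$ with $\Delta^2=2(1-\kappa)sd$. Averaging replicates at one nuisance state multiplies $s$ by their number and leaves $\kappa$ unchanged.

Two standard Gaussian laws whose means are $\Delta$ apart have overlap $1-\mathrm{TV}$ at most $e^{-\Delta^2/8}$. With $N$ distinct responses in total, reporting the family of the nearest response errs with probability at most

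$$Ne^{-\Delta^2/8}.\tag{1}$$

### 3.3 The nuisance-free benchmark

**Proposition 3.1 (Packings).** *There is an absolute constant $C_0$ with the following property. Fix $0<\kappa\le1/2$ and $s\ge C_0\kappa^2\log(1/\kappa)$. Consider $(s,\kappa)$-experiments in which distinct responses within a family also have correlation at most $\kappa$. The worst-case error of the nearest-response rule over this class tends to zero as $d\to\infty$.*

*Proof.* By [7], a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\kappa$ has size $N$ satisfying

$$d^{-1}\log N\le(1+z)\log(1+z)-z\log z+o(1),\qquad z=\tfrac12\big((1-\kappa^2)^{-1/2}-1\big).$$

The limit on the right is $O(\kappa^2\log(1/\kappa))$. Apply (1). ∎

In particular, this covers every experiment without nuisance.

## 4 Loss of Resolution without Aliases

### 4.1 Nearly orthogonal families

**Theorem 4.1 (Complete loss of resolution).** *There are absolute constants $C,\kappa_0>0$ such that the following holds. Let $0<\kappa\le\kappa_0$ and $\ell=\log(1/\kappa)$, and suppose*

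$$0<s\le\kappa\,e^{-C\sqrt{\ell\log\ell}},\qquad d\ge\kappa^{-5},\qquad 2\le K\le e^{\kappa^4d}.$$

*There is an $(s,\kappa)$-experiment with $K$ families, a common finite nuisance set and uniform $\mu_k=\nu_k$ such that:*

*(i) The nuisance-averaged laws $P_k$ satisfy $\mathrm{TV}(P_k,\bar P)\le e^{-2\kappa^4d}$ for a single law $\bar P$.*

*(ii) For all weights $\pi$, all $0<\alpha<1-1/K$ and all $\delta\in[0,1]$,*

$$K(1-\alpha)-2e^{-\kappa^4d}\le V^\star(\alpha,\delta)\le K(1-\alpha).$$

**Proof sketch of Theorem 4.1.** A block has $n^2$ sensors, which are the leaves of a tree. A response activates $n$ of them by following a random polynomial graph at every vertex. A label fixes the leading coefficient at each level. Blocks with typical distinct labels share only $n^{o(1)}$ active sensors, whatever the nuisance.

The lower-order coefficients make all small subsets of sensors independent of the label. The overlap of two independent blocks is a critical branching process, so it has an exponential moment at rate $n^{-o(1)}$. Together these facts hide the label even when each active sensor has squared amplitude $n^{-o(1)}$. Both the correlation and the signal level are then $n^{-1+o(1)}$. A random code over many blocks removes the remaining information about the family. Appendix B gives the complete proof.

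### 4.2 Consequences for the aliasing theory

The near-alias bound [1, Theorem C.4] applies for $0<\delta\le1$. It decomposes $Q$ as a mixture of laws $Q_j$ and selects nuisance regions $A_{k,j}\subseteq\Theta_k$. It then bounds $V^\star$ from below by the mixture average of

$$\max\Big\{1,\ \sum_k\big[1-\tau_{k,j}-\alpha c_{k,j}\big]_+\Big\}.\tag{2}$$

Here $\tau_{k,j}$ is the mean of $\mathrm{TV}(P_{k,\theta},Q_j)$ over $A_{k,j}$, and $c_{k,j}=\max\{1,\delta/\mu_k(A_{k,j})\}$.

**Corollary 4.2 (The near-alias bound can miss the entire loss).** *In Theorem 4.1, take $\kappa$ sufficiently small, $s=\kappa e^{-C\sqrt{\ell\log\ell}}$ and $\alpha\ge e^{-\kappa^4d}$. Then (2) equals one for every decomposition and every choice of regions. If the nuisance state were revealed, the family could be identified with error at most $e^{-\kappa^4d}$.*

The loss in Theorem 4.1 occurs even at $\delta=1$. We can also reproduce the disagreement between information and resolution that motivates RAED.

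In the cyclic experiment $e_I$ of [1], $M$ is uniform on $\mathbb Z_K$ and $Y=M+Z\bmod K$. The nuisance $Z$ is zero with probability $1-\varepsilon$ and is otherwise uniform on the nonzero residues. This law is used for both validity and efficiency. For $0<\varepsilon<\alpha$ and $\delta\in[0,1]$, Theorem 4.1 of [1] gives

$$V^\star_{e_I}(\alpha,\delta)=\max\Big\{1,\ \min\Big[K(1-\alpha),\ K-(K-1)\frac{\alpha\delta}{\varepsilon}\Big]\Big\}.\tag{3}$$

**Corollary 4.3 (The cyclic frontier without near-aliases).** *Fix $K$ and $0<\varepsilon<\alpha<1-1/K$. Fix $\kappa\le\kappa_0$ and $0<s\le\kappa e^{-C'\sqrt{\ell\log\ell}}$, where $C'$ is a suitable absolute constant. For all large $d$ there are $(s,\kappa)$-experiments $e_d$, with uniform family weights and a common nuisance variable $\vartheta$, such that as $d\to\infty$:*

*(i) $V^\star_{e_d}(\alpha,\delta)$ converges to (3) for every $\delta\in[0,1]$;*

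*(ii) $I(M;Y\mid e_d)\to I(M;Y\mid e_I)$;*

*(iii) the information $I(M;Y\mid\vartheta,e_d)$ at a fixed nuisance state tends to $\log K$, uniformly in that state.*

Compare $e_d$ with the reference experiment of [1], a $K$-ary symmetric channel with error in $(\varepsilon,\alpha]$ and RAED value one. For large $d$, structural, full-latent and maximin conditional information all prefer $e_d$. RAED prefers the reference whenever $\varepsilon>\alpha\delta$.

## 5 Separation That Guarantees Resolution

### 5.1 A guarantee for arbitrary nuisance sets

**Theorem 5.1 (Singleton resolution from separation).** *Let a Gaussian experiment have separation $\Delta$, and let all responses satisfy $|x_{k,\theta}|^2\le sd$. Here $s\in(0,\infty]$ and $\Delta^2\le2sd$. Suppose*

$$\chi:=\frac{\Delta^2}{2d}\Big(1+\frac1s\Big)>1.$$

*Then there is a randomized singleton rule with*

$$\sup_{k,\theta}L_k(\theta)\le\exp\Big\{-\frac d4\,(\chi-1-\log\chi)\Big\}.\tag{4}$$

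*If $\alpha$ is at least this quantity, then $V^\star(\alpha,\delta)=1$ for every $\delta\in[0,1]$.*

**Proof sketch of Theorem 5.1.** Place a prior on each of two separated sets and vary the noise level. The Hellinger affinity of the two mixtures grows at a rate set by the distance between their posterior means. Separation forces this distance to be large unless the posterior variances are large. Integration by parts bounds those variances. A random bipartition reduces $K$ families to two, and the minimax theorem removes the priors. See Appendix C.

For $0<\kappa<1$, define the *critical signal level* $s^\star(\kappa)$ as the infimum of all $s$ for which the minimax singleton error tends to zero as $d\to\infty$, uniformly over $(s,\kappa)$-experiments.

**Corollary 5.2 (The critical signal level).** *For $\kappa\le\kappa_0$,*

$$\kappa\,e^{-C\sqrt{\ell\log\ell}}\le s^\star(\kappa)\le\frac{\kappa}{1-\kappa}.$$

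*Hence $s^\star(\kappa)=\kappa^{1+o(1)}$ as $\kappa\to0$. The upper bound holds for all $0<\kappa<1$.*

*Proof.* For an $(s,\kappa)$-experiment, $\chi=(1-\kappa)(1+s)$, which gives the upper bound. Theorem 4.1(i) with $K=2$ makes the minimax error at least $1/2-o(1)$, which gives the lower bound. ∎

### 5.2 Responses of unrestricted size

Take $s=\infty$ in Theorem 5.1. Since $\chi-1-\log\chi\ge(\sqrt\chi-1)^2$, any Gaussian experiment with

$$\Delta\ge\sqrt{2d}+\sqrt{8\log(1/\alpha)}\tag{5}$$

has $V^\star(\alpha,\delta)=1$. The random-packing calculation of Section 2 corresponds to $\Delta^2=d$ as $s\to\infty$. Nuisance allows failure beyond that value too.

**Proposition 5.3 (Loss of resolution beyond the random-packing distance).** *Fix $K$. For all large $d$ there are Gaussian experiments with finite nuisance sets, uniform $\mu_k=\nu_k$ and $\Delta^2\ge1.12\,d$ such that $V^\star(\alpha,\delta)\to K(1-\alpha)$ for all $0<\alpha<1-1/K$ and $\delta\in[0,1]$.*

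## 6 Discussion

The near-alias bound examines one response law at a time. A valid rule must also cope with mixtures over nuisance states, and these can nearly coincide even when their components are almost mutually singular across families. By (1), this requires about $e^{\Delta^2/8}$ distinct responses or more. A scan of a modest nuisance sample therefore need not reveal the problem.

Proposition 3.1 and Corollary 5.2 quantify the cost. For small cross-family correlation $\kappa$ and many sensors, persistent nuisance multiplies the worst-case signal level needed for resolution by at least $\kappa^{-1+o(1)}$. When signal is obtained by replication, this is a factor in the number of replicates.

Two gaps remain: the factor $e^{C\sqrt{\ell\log\ell}}$ in Corollary 5.2, and the constant between $1.12$ and $2$ in Section 5.2. The lower bounds are high-dimensional constructions and make no claim about the benchmarks of [1]. Theorem 5.1 holds in every dimension, but it needs separation over the full nuisance sets and supplies no efficient algorithm.

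## 7 Conclusion

Aliasing is not necessary for a complete loss of structural resolution. Under Gaussian noise the loss can occur between nearly orthogonal families, up to signal level $\kappa^{1+o(1)}$. In high dimension it cannot occur above $\kappa/(1-\kappa)$. This determines the exponent at which a check on noise-free responses becomes a guarantee.

## Appendix A. Technical Preliminaries

**Lemma A.1 (Soft covering; see [13, 14]).** *Let $A$ have a finite range, let $Y\sim R_A$ given $A$, and let $\bar R$ be the law of $Y$. Put $w_a=dR_a/d\bar R$. For independent copies $A_1,\dots,A_m$ of $A$ and any $t>0$,*

$$\mathbb E\,\mathrm{TV}\Big(\frac1m\sum_iR_{A_i},\bar R\Big)\le\Pr\{w_A(Y)>t\}+\frac12\sqrt{\frac tm}.$$

*Proof.* Split $w_a$ into $w_a\mathbf 1\{w_a\le t\}$ and $w_a\mathbf 1\{w_a>t\}$. For fixed $y$, the quantity $m^{-1}\sum_iw_{A_i}(y)-1$ is then the sum of two centred averages.

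The first has variance at most $t/m$, because $\mathbb E\,w_A(y)=1$. The second has mean absolute value at most $2\mathbb E[w_A(y)\mathbf 1\{w_A(y)>t\}]$. Integrate against $\bar R$ and divide by two. ∎

**Lemma A.2 (Indistinguishable mixtures).** *Suppose $\mu_k=\nu_k$ and the nuisance-averaged laws satisfy $\mathrm{TV}(P_k,\bar P)\le\tau$ for all $k$. Then $V^\star(\alpha,\delta)\ge K(1-\alpha-2\tau)$ for every $\delta$.*

*Proof.* Validity implies $\mathbb E_{P_k}g_k\ge1-\alpha$. Since $Q$ is a mixture of the $P_l$, we have $\mathrm{TV}(P_k,Q)\le2\tau$. Hence $\mathbb E_Qg_k\ge1-\alpha-2\tau$. Sum over $k$. ∎

## Appendix B. Proofs for Loss of Resolution

### B.1 Polynomial trees

Let $q$ be prime, let $1\le D<q$ and $h\ge1$, and put $n=q^h$. Consider the rooted tree of depth $h$ in which the children of each internal vertex are indexed by $(u,w)\in\mathbb F_q^2$. It has $n^2$ leaves.

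Fix a label $a\in\mathbb F_q^h$. At each internal vertex $v$, independently choose a uniform polynomial $f_v$ over $\mathbb F_q$ of degree less than $D$. If $v$ has depth $j-1$, keep the edge to its child $(u,w)$ exactly when

$$w=a_ju^D+f_v(u).$$

Let $U_a$ be the set of leaves joined to the root by kept edges. Each vertex keeps $q$ children, so $|U_a|=n$. Let $R_a$ be the law of $\sqrt\lambda\,\mathbf 1_{U_a}+\xi$ in $\mathbb R^{n^2}$.

**Lemma B.1 (Small intersections and hidden labels).**

*(i) Put $G(a,a')=q^iD^{h-i}$, where $i$ is the number of coordinates on which $a$ and $a'$ agree. For any two choices of the polynomials,*

$$|U_a\cap U_{a'}|\le G(a,a')\le n.$$

*For fixed $a$ and uniform $a'$, we have $\mathbb E\,G(a,a')\le(D+1)^h$.*

*(ii) If $0<\lambda\le1/(16hq)$, then $\mathrm{TV}(R_a,R_{a'})\le2^{-D-1}$ for all $a,a'$.*

*Proof.* (i) At a vertex of depth $j-1$, the commonly kept children correspond to the roots of

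$$(a_j-a_j')u^D+f_v(u)-f_v'(u).$$

There are at most $D$ roots if $a_j\ne a_j'$, and at most $q$ otherwise. Multiply over levels. For uniform $a'$, each level contributes an independent factor of mean $1+D-D/q$.

(ii) Let $N_{aa'}$ be the intersection size of independent copies of $U_a$ and $U_{a'}$. We prove two facts about it.

*Its first $D$ moments do not depend on the labels.* Let $T$ be a set of at most $D$ leaves. The event $T\subseteq U_a$ prescribes at most $D$ values of each $f_v$. If it requires two different children with the same $u$ at one vertex, its probability is zero for every $a$. Otherwise it prescribes values at distinct points, and these values are independent and uniform. In both cases $\Pr(T\subseteq U_a)$ does not depend on $a$. The claim follows from

$$\mathbb E N_{aa'}^p=\sum_{i_1,\dots,i_p}\Pr(i_1,\dots,i_p\in U_a)\,\Pr(i_1,\dots,i_p\in U_{a'}).$$

*It has an exponential moment.* Let $B$ be the number of commonly kept children of a vertex. Each $u$ is a root with probability $1/q$, so $\mathbb EB=1$. Since $0\le B\le q$, we also have $\mathbb EB^2\le q$. Thus, for $0\le t\le1/q$,

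$$\mathbb Ee^{tB}\le1+t+qt^2\le e^{t+qt^2}.$$

Let $N_j$ count the depth-$j$ vertices reached in both copies. Then $N_0=1$ and $N_h=N_{aa'}$. Independence across vertices gives

$$\mathbb Ee^{tN_j}\le\mathbb Ee^{(t+qt^2)N_{j-1}}.$$

Start from $t_*=1/(4hq)$ and apply the map $t\mapsto t+qt^2$ a total of $h$ times. While $t\le2t_*$, each step adds at most $4qt_*^2=t_*/h$. All iterates are therefore at most $2t_*\le1/q$, and

$$\mathbb Ee^{t_*N_{aa'}}\le e^{2t_*}\le2.\tag{6}$$

Now let $r_a$ be the density of $R_a$ relative to the standard Gaussian law $\gamma$. The identity

$$\int e^{\langle x,y\rangle-|x|^2/2}\,e^{\langle x',y\rangle-|x'|^2/2}\,\gamma(dy)=e^{\langle x,x'\rangle}$$

gives $\int r_ar_{a'}\,d\gamma=\mathbb Ee^{\lambda N_{aa'}}$. The first $D$ moments cancel, so

$$\int(r_a-r_{a'})^2d\gamma=\sum_{p>D}\frac{\lambda^p}{p!}\big(\mathbb EN_{aa}^p+\mathbb EN_{a'a'}^p-2\mathbb EN_{aa'}^p\big)\le4\Big(\frac\lambda{t_*}\Big)^{D+1}.$$

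The inequality drops the negative term and uses (6). Since $\lambda\le t_*/4$, Cauchy–Schwarz gives $\mathrm{TV}(R_a,R_{a'})\le2^{-D-1}$. ∎

### B.2 Proof of Theorem 4.1

**Parameters.** Set

$$D=\lceil4\ell\rceil,\qquad h=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad q_0=(D+1)(3/\kappa)^{1/h}.$$

By Bertrand's postulate, choose a prime $q\in[q_0,2q_0]$. Then $q>D$. Put $n=q^h$ and $H=(D+1)^h$. We have

$$\log q=O\big(\sqrt{\ell\log\ell}\big),\qquad \log n=\ell+O\big(\sqrt{\ell\log\ell}\big),\qquad 2^D\ge\kappa^{-2.7}.$$

Hence, for a suitable $C$ and all sufficiently small $\kappa$,

$$3H\le\kappa n,\qquad 32hqn\le\kappa^{-1}e^{C\sqrt{\ell\log\ell}},\qquad n\le\kappa^{-1.1},\qquad 2^D\ge100n^2.\tag{7}$$

We use $b=\lfloor d/n^2\rfloor\ge d/(2n^2)$ blocks of sensors. The remaining sensors have response zero and can be ignored. Put $\lambda=sd/(bn)$ and $\Lambda=b/n$. By (7) and the hypotheses, after decreasing $\kappa_0$,

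$$\lambda\le2sn\le\frac1{16hq},\qquad \Lambda\ge\frac d{2n^3}\ge100\kappa^4d\ge\frac{100}\kappa.$$

In particular, $K\le e^{\Lambda/100}$.

**The experiment.** For each family, draw $m=\lceil e^{\Lambda/4}\rceil$ independent uniform words in $(\mathbb F_q^h)^b$, independently across families. A nuisance state consists of an index $i\le m$ and all the polynomials of $b$ trees.

If the $i$th word of family $k$ is $(a^1,\dots,a^b)$, the response is

$$\sqrt\lambda\,(\mathbf 1_{U_{a^1}},\dots,\mathbf 1_{U_{a^b}}).$$

Its squared norm is $\lambda bn=sd$. We show that some choice of the words gives both required properties.

**Cross-family correlation.** For two independent words, the $b$ values of $G/n$ are independent, lie in $[0,1]$, and have mean at most $H/n$. Since $e^u\le1+2u$ on $[0,1]$,

$$\Pr\Big\{\sum_{j\le b}G(a^j,a'^j)>3bH\Big\}\le e^{-3bH/n+2bH/n}\le e^{-\Lambda}.$$

There are at most $(Km)^2\le4e^{0.52\Lambda}$ pairs of words. So, except with probability $4e^{-0.48\Lambda}$, Lemma B.1(i) bounds every cross-family inner product by

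$$3\lambda bH\le\kappa\lambda bn=\kappa sd.$$

This holds simultaneously for all nuisance states.

**Indistinguishability.** Put $\bar R=n^{-1}\sum_aR_a$ and $w_a=dR_a/d\bar R$. There are $n$ labels, so $0\le w_a\le n$. Lemma B.1(ii) and (7) give

$$\int(w_a-1)^2d\bar R\le n\int|w_a-1|\,d\bar R\le n2^{-D}\le\frac1{100n}.$$

For a uniform label $A$ and $Y\sim R_A$, it follows that $\mathbb E\,w_A(Y)\le1+1/(100n)$. The corresponding likelihood ratio for $b$ independent blocks therefore has mean at most $e^{\Lambda/100}$.

Let $\bar P=\bar R^{\otimes b}$. Apply Lemma A.1 with $t=e^{\Lambda/10}$, using Markov's inequality for its first term. This gives

$$\mathbb E\,\mathrm{TV}(P_k,\bar P)\le e^{-0.09\Lambda}+\tfrac12e^{-0.075\Lambda}\le2e^{-0.075\Lambda}.$$

By Markov's inequality and a union bound over $k$, except with probability $2e^{-0.045\Lambda}$, every family satisfies

$$\mathrm{TV}(P_k,\bar P)\le e^{-\Lambda/50}\le e^{-2\kappa^4d}.$$

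The two exceptional probabilities sum to less than one, which proves (i). Part (ii) follows from Lemma A.2 and $K\le e^{\kappa^4d}$. ∎

### B.3 Proof of Corollary 4.2

For small $\kappa$ we have $(1-\kappa)s/4\ge3\kappa^4$. Hence

$$K^2e^{-\Delta^2/8}\le e^{-\kappa^4d}\le\alpha.$$

If the nuisance is known, only $K$ responses are possible, and (1) proves the second assertion.

For the first, choose one nuisance state in each family. Let $p_1,\dots,p_K$ and $p$ be the densities of their laws and of $Q_j$ relative to a common measure. Treating the largest $p_k$ separately shows that

$$\sum_k\min(p_k,p)\le p+\sum_{k<l}\min(p_k,p_l).$$

Integrate, then average the chosen states over the regions $A_{k,j}$. We obtain

$$\sum_k(1-\tau_{k,j})\le1+K^2e^{-\Delta^2/8}\le1+\alpha.$$

Each bracket in (2) is at most $1-\tau_{k,j}$, and a positive bracket is smaller than this by at least $\alpha$. Their sum is therefore at most one. ∎

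### B.4 Proof of Corollary 4.3

We use the following consequence of [1, Theorem C.1]. Let $e_1$ and $e_2$ share their weights, nuisance sets and nuisance laws. Suppose one Markov kernel maps each observation law of $e_1$ to within total variation $\tau$ of the corresponding law of $e_2$. Then

$$V^\star_{e_1}(\alpha,\delta)\le V^\star_{e_2}(\alpha,\delta)+(K-1)(1+1/\alpha)\tau.\tag{8}$$

Put $T=\log d$ and $s'=(sd-T^2)/(d-K)$. For large $d$ we have $0<s'\le2s$. With $C'$ large enough, Theorem 4.1 supplies an $(s',\kappa/2)$-experiment $x_{k,\theta}$ in dimension $d-K$.

Let $\vartheta=(Z,\theta)$, with independent components and $Z$ as in $e_I$. Give $e_d$ the responses

$$\big(T\mathbf e_{k+Z},\ x_{k,\theta}\big),$$

where the first $K$ coordinates are indexed by $\mathbb Z_K$ and $\mathbf e_y$ is a basis vector. These responses have squared norm $sd$. Their cross-family inner products are at most $T^2+\kappa sd/2\le\kappa sd$ for large $d$.

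The largest of the first $K$ observed coordinates identifies $k+Z$ with error at most $Ke^{-T^2/4}$. Treating $\theta$ as a dummy nuisance in $e_I$, (8) gives $V^\star_{e_d}\le V^\star_{e_I}+o(1)$. Fano's inequality also gives (iii).

For the reverse bound, average out $\theta$ to obtain an experiment $\tilde e_d$ with nuisance $Z$ alone. The law $Q$ is unchanged. By Jensen's inequality, averaging the loss over $\theta$ cannot increase $\rho_\delta$. Thus $V^\star_{\tilde e_d}\le V^\star_{e_d}$.

From an observation $y$ of $e_I$, generate $T\mathbf e_y$ plus Gaussian noise, together with an independent draw from $\bar P$. By Theorem 4.1(i), this simulates $\tilde e_d$ with error $o(1)$. Hence $V^\star_{e_I}\le V^\star_{\tilde e_d}+o(1)$ by (8), proving (i).

The joint law of $(M,Y)$ is the same under $e_d$ and $\tilde e_d$. Since $M$ has a fixed finite range, its mutual information with an observation is uniformly continuous in total variation. Data processing through the two simulations now gives (ii). ∎

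## Appendix C. Proofs for the Separation Bounds

### C.1 An affinity inequality

**Lemma C.1.** *Let $\Delta,s,\chi$ satisfy the hypotheses of Theorem 5.1. Let $\sigma_0,\sigma_1$ be finitely supported laws on $\{|x|^2\le sd\}$ whose supports are at distance at least $\Delta$. The densities $p_i$ of $\sigma_i*N(0,I_d)$ satisfy*

$$\int\sqrt{p_0p_1}\le\exp\Big\{-\frac d4(\chi-1-\log\chi)\Big\}.$$

*Proof.* For $t\ge1$, let $p_i$ now denote the density of $\sigma_i*N(0,tI_d)$, and put $F(t)=\int\sqrt{p_0p_1}$. Let $\bar x_i(y)$ be the posterior mean under $\sigma_i$, and let $v_i(y)$ be the trace of the posterior covariance. Direct differentiation gives

$$\nabla\log p_i=\frac{\bar x_i-y}t,\qquad \operatorname{div}\bar x_i=\frac{v_i}t.$$

The posterior moments are bounded and the densities have Gaussian tails. This justifies the differentiations and integrations by parts below.

Write $\mathbb E_t$ for expectation under the density $\sqrt{p_0p_1}/F(t)$, and put $u_i=\log p_i$. The heat equation reads $\partial_tu_i=\frac12(\operatorname{div}\nabla u_i+|\nabla u_i|^2)$. Integrating by parts,

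$$\frac{F'}F=\frac14\,\mathbb E_t\Big[|\nabla u_0|^2+|\nabla u_1|^2-\frac12|\nabla u_0+\nabla u_1|^2\Big]=\frac{\mathbb E_t|\bar x_0-\bar x_1|^2}{8t^2}.\tag{9}$$

Independent draws from the two posteriors are at least $\Delta$ apart. Taking their mean squared distance gives

$$\Delta^2\le|\bar x_0-\bar x_1|^2+v_0+v_1.\tag{10}$$

Put $\bar x=(\bar x_0+\bar x_1)/2$ and $v=\mathbb E_t(v_0+v_1)/2$. The density defining $\mathbb E_t$ has logarithmic gradient $(\bar x-y)/t$. Hence

$$t\,\mathbb E_t\operatorname{div}\psi=\mathbb E_t\langle\psi,y-\bar x\rangle$$

for $\psi=\bar x$ and for $\psi=y-\bar x$. These two choices give

$$v=\mathbb E_t\langle\bar x,y-\bar x\rangle,\qquad td-v=\mathbb E_t|y-\bar x|^2.$$

If $s<\infty$, then $|\bar x_i|^2+v_i\le sd$, so $\mathbb E_t|\bar x|^2\le sd-v$. Cauchy–Schwarz yields $v^2\le(sd-v)(td-v)$, that is,

$$v\le\frac dz,\qquad z:=\frac1t+\frac1s.$$

If $s=\infty$, the same bound follows from $td-v\ge0$.

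Combining this with (9) and (10),

$$(\log F)'\ge\frac{\Delta^2-2d/z}{8t^2}.$$

Let $z$ decrease from $z_1=1+1/s$ to $z_0=2d/\Delta^2$. The hypotheses give $1/s\le z_0<z_1$, so this range corresponds to $t\ge1$, with $t\to\infty$ if $z_0=1/s$. Since $dz=-dt/t^2$ and $F\le1$,

$$-\log F(1)\ge\frac18\int_{z_0}^{z_1}\Big(\Delta^2-\frac{2d}z\Big)dz=\frac d4(\chi-1-\log\chi).\qquad∎$$

### C.2 Proof of Theorem 5.1

Let $\omega$ denote the right side of (4). Take any finitely supported prior on pairs $(k,\theta)$, and let $\varpi_k(Y)$ be the posterior probability of family $k$. Sampling a family from this posterior has error $\mathbb E[1-\sum_k\varpi_k^2]$.

For a uniformly random subset $S\subseteq\{1,\dots,K\}$, put $\varpi_S=\sum_{k\in S}\varpi_k$. Then

$$1-\sum_k\varpi_k^2=4\,\mathbb E_S[\varpi_S(1-\varpi_S)].$$

Fix $S$ with prior mass $c\in(0,1)$; other subsets contribute zero. Let $p_0$ and $p_1$ be the observation densities conditional on $S$ and on its complement. The arithmetic–geometric mean inequality and Lemma C.1 give

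$$\mathbb E[\varpi_S(1-\varpi_S)]=\int\frac{c(1-c)p_0p_1}{cp_0+(1-c)p_1}\le\frac{\sqrt{c(1-c)}}2\int\sqrt{p_0p_1}\le\frac\omega4.$$

Every finitely supported prior therefore has Bayes error at most $\omega$.

Singleton rules form a convex weak-* compact subset of $L^\infty(\mathbb R^d)^K$. Each loss $L_k(\theta)$ is affine and weak-* continuous in the rule. By the minimax theorem [15], for any finite collection of pairs $(k,\theta)$ some singleton rule has all their losses at most $\omega$. Compactness gives one rule that works for all pairs.

If $\alpha\ge\omega$, this rule is valid at every $\delta$ and has expected size one. ∎

### C.3 Proof of Proposition 5.3

For $a\in\{0,1\}$, let $R_a$ be the law of $2a+4j+\xi$ on $\mathbb R$, where $j$ is uniform on $\{1,\dots,J\}$. Let $A$ be a uniform bit and $Y\sim R_A$. We first show that $I(A;Y)<0.095$ for some finite $J$.

Write $r_a$ for the Lebesgue density of $R_a$, and put $u_J=(r_0-r_1)/(r_0+r_1)$. Then

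$$I(A;Y)=\mathbb E\,\phi(u_J(Y)),\qquad \phi(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

Let $u$ be the same ratio with the Gaussian sums extended over all $j\in\mathbb Z$. As $J\to\infty$, the distance of $Y$ from both ends of the array tends to infinity in probability. Hence $u_J(Y)-u(Y)\to0$ in probability.

By Poisson summation, $u=f_1/f_0$ and $Y\bmod4$ has density $f_0/4$, where $\varrho=e^{-\pi^2/8}<0.29122$ and

$$f_0(y)=1+2\sum_{i\ge2\text{ even}}\varrho^{i^2}\cos\frac{\pi iy}2,\qquad f_1(y)=2\sum_{i\ge1\text{ odd}}\varrho^{i^2}\cos\frac{\pi iy}2.$$

These series give $f_0\ge0.985$, $|f_1|\le0.5825$ and $\frac14\int_0^4f_1^2\le0.17$. Thus $u^2\le0.35$ and

$$\phi(u)\le u^2\Big(\frac12+\frac{u^2}{12(1-u^2)}\Big)\le0.545\,u^2.$$

Since $\phi$ is bounded and continuous on $[-1,1]$,

$$\lim_{J\to\infty}I(A;Y)\le0.545\cdot\frac{0.17}{0.985}<0.095.$$

Fix $J$ large enough that $I(A;Y)<0.095$.

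Give each family $m=\lceil e^{0.096d}\rceil$ independent uniform words in $\{0,1\}^d$. A nuisance state selects a word $a$ and a vector $j\in\{1,\dots,J\}^d$. The response is $2a+4j$, as in a truncated Construction A [16].

Apply Lemma A.1 with $t=e^{0.095d}$. By the law of large numbers, each family's averaged law is within expected total variation $o(1)$ of $\big((R_0+R_1)/2\big)^{\otimes d}$.

Call a word bad if it is within Hamming distance $0.28d$ of a word in another family. By Hoeffding's inequality, a given word is bad with probability at most

$$Km\,e^{-2(0.22)^2d}=Km\,e^{-0.0968d}\to0.$$

So there is a choice of words for which every total variation distance and every fraction of bad words is $o(1)$. Delete the bad words. This changes each averaged law by $o(1)$.

Responses of different families now differ by at least $2$ in at least $0.28d$ coordinates, so $\Delta^2\ge1.12\,d$. Lemma A.2 completes the proof. ∎
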